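# Training OOD Detectors When Outliers Are Rare: An Exponential Gap for WOODS and Sharp Rates by Uniform Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

An out-of-distribution (OOD) detector can be trained from $n$ in-distribution samples and $m$ unlabeled wild samples, of which a fraction $\pi$ is OOD. The guarantee for WOODS, a constrained program for this task, divides a Rademacher complexity by $\pi$. We study how far this can be improved. We construct one class of Lipschitz scores on which exact solutions of the program still miss 80% of the outliers with $2^{c/\pi}$ samples, although $O(\pi^{-2})$ samples suffice. For every class of $[0,1]$-valued scores with an active false alarm constraint, we then give a learner with excess miss rate $O(R_k+k^{-1/2})$. Here $k=\lceil\pi^2\min(n,m)\rceil$ and $R_k$ is the worst-case Rademacher complexity. The learner does not know $\pi$, and we do not claim that it is computationally efficient. At any fixed false alarm level $\alpha\le1/2$, we prove a matching lower bound on excess miss rate plus constraint violation. It applies to learners that output a member of the class, for every nondegenerate class extended by one freely scored input. The upper bound rests on a new sup-norm approximation theorem for arbitrary bounded classes, with no logarithmic loss.

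## 1 Introduction

A deployed classifier receives a mixture of in-distribution (ID) and OOD inputs. Katz-Samuels et al. (2022) proposed to train a detector on this unlabeled mixture. Their method, WOODS, flags as much wild data as possible subject to constraints on false alarms and classification loss. Their Proposition 3.1 bounds the excess miss rate by $O(\pi^{-1}(\epsilon_n+\epsilon_m))$, where $\epsilon_k$ is a Rademacher complexity plus a confidence term. This carries a theorem of Blanchard et al. (2010) from VC classes to real-valued scores.

The factor $\pi^{-1}$ has very different costs in the two settings. For a VC class, it multiplies the required sample size by $\pi^{-2}$. For real-valued scores, the complexity may decay like $k^{-1/d}$ or more slowly, and the multiplier becomes $\pi^{-d}$ or worse. Since outliers are usually rare, it matters whether this cost comes from the analysis, the program or the data.

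> The cost comes from the program. In terms of worst-case Rademacher complexity, the mixing proportion belongs in the sample size: $\pi^{-1}R_N$ can be replaced by $R_{\lceil\pi^2N\rceil}$, where $N=\min(n,m)$.

Our learner evaluates each score through a smoothed proxy. The difficulty is that the outliers may occupy an unknown $\pi$-fraction of the sample. A proxy that is accurate on average can be wrong at every outlier, so we need one that is accurate at every point. Our **key contributions** are as follows.

- **An example.** For Lipschitz scores, the WOODS program fails with up to $(c/\pi)^d$ samples in dimension $d\ge3$, and with up to $2^{c/\pi}$ samples on the Hilbert cube. Shrinking the Lipschitz constant does not help (Theorem 5.1).
- **A sharp rate.** When the false alarm constraint is active, we attain the worst-case complexity at $\lceil\pi^2N\rceil$ samples, plus a confidence term, without knowing $\pi$ (Theorem 3.1). For fixed $\alpha\le 1/2$, no learner with outputs in the class does better, on any nondegenerate class extended by a free input (Theorem 5.2).
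- **A smoothing theorem.** On any $M$ points, every class of $[0,1]$-valued scores is within sup-distance $O(R_k)$ of a class with Rademacher complexity $O(R_k\sqrt{k/M})$ on those points (Theorem 4.1).

## 2 Problem Setup

**ID and Wild Data.** We observe $n$ i.i.d. labeled examples whose inputs $x_i$ have law $P_{\rm in}$. Independently, we observe $m$ i.i.d. inputs $\tilde x_i$ from
$$P_{\rm wild}=(1-\pi)P_{\rm in}+\pi P_{\rm out},\qquad \pi\in(0,1].$$
We write $Ps=\mathbb E_Ps$, use hats for empirical quantities, and set
$$N=\min(n,m),\qquad k_*=\lceil\pi^2N\rceil.$$

**Out-of-distribution Detection.** A parameter $\theta$ determines a classifier and a score $s_\theta:\mathcal X\to[0,1]$. In WOODS, $s_\theta=\sigma\circ g_\theta$ with $\sigma$ the sigmoid. The *false alarm rate* of $s$ is $P_{\rm in}s$ and its *miss rate* is $1-P_{\rm out}s$. Let $\mathcal L(\theta)$ be the classifier's risk under a loss with values in $[0,1]$.

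**Goal.** We compete with
$$\mathtt{opt}=\inf\{1-P_{\rm out}s_\theta:\ P_{\rm in}s_\theta\le\alpha,\ \mathcal L(\theta)\le\tau\}.\tag{1}$$
The *WOODS program at level $\alpha'$* maximizes $\hat P_{\rm wild}s_\theta$ subject to $\hat P_{\rm in}s_\theta\le\alpha'$ and the empirical classification constraint.

**Assumption 2.1 (active constraint).** Problem (1) is feasible, and its value is unchanged if we require $P_{\rm in}s_\theta=\alpha$.

This is implied by the condition under which Katz-Samuels et al. state their proposition.

**Complexity.** Let $S=\{s_\theta\}$, and let $\eta_i$ be independent uniform signs. For a confidence parameter $\delta\in(0,1)$, put $\ell=\ln(6/\delta)$ and
$$R_k=\sup_{z_1,\dots,z_k\in\mathcal X}\mathbb E\sup_{s\in S}\frac1k\sum_{i=1}^k\eta_is(z_i),\qquad \epsilon_k=R_k+\sqrt{\ell/k}.$$
Repeated points are allowed. Define $\epsilon_k^{\rm cls}$ in the same way from the class of classification losses. Katz-Samuels et al. average over the inputs where we take a supremum, and our comparisons of upper bounds read both in the worst-case sense.

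Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences. We adopt the usual measurability conventions.

## 3 Method: Learning with Smoothed Scores

### 3.1 Learning Objective

Define $\Delta(s)=P_{\rm wild}s-P_{\rm in}s$. Then
$$P_{\rm out}s=P_{\rm in}s+\Delta(s)/\pi.\tag{2}$$
Among scores with false alarm rate $\alpha$, it is therefore enough to maximize $\Delta$. Given the estimate $\hat\Delta$ constructed below, let $\hat\theta$ solve the following problem to within $1/N$:
$$\max_\theta\ \hat\Delta(s_\theta)\quad\text{s.t.}\quad|\hat P_{\rm in}s_\theta-\alpha|\le2\epsilon_n,\qquad\hat{\mathcal L}(\theta)\le\tau+2\epsilon_n^{\rm cls}.\tag{3}$$

**Theorem 3.1.** *For every class $S$, and all $P_{\rm in},P_{\rm out},\pi$ satisfying Assumption 2.1, with probability at least $1-\delta$:*

1. $1-P_{\rm out}s_{\hat\theta}\le\mathtt{opt}+C\epsilon_{k_*}$,
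2. $P_{\rm in}s_{\hat\theta}\le\alpha+4\epsilon_n$,
3. $\mathcal L(\hat\theta)\le\tau+4\epsilon_n^{\rm cls}$.

Lemma A.1 gives $\epsilon_{k_*}\le2\pi^{-1}\epsilon_N$, so up to constants the new bound is never larger than the old one. If $R_k\asymp k^{-1/d}$ with $d>2$, the sufficient sample size for excess miss rate $\varepsilon$ falls from $(\pi\varepsilon)^{-d}$ to $\pi^{-2}\varepsilon^{-d}$. No density ratio bound is assumed, and $P_{\rm out}$ may be singular to $P_{\rm in}$. The proof is in Appendix B.

### 3.2 Estimating the Objective

The right amount of smoothing depends on $\pi$. We choose it by intersecting confidence intervals, following Lepskii (1991). The absolute constant $C_*$ is fixed in Appendix B.

**Algorithm 1.**

1. Keep $N$ points from each sample and pool them into a multiset.
2. For $j\ge1$, let $k_j$ be the largest $k\le N$ with $\sqrt k\,\epsilon_k\le2^j\sqrt\ell$. The value $k=1$ always qualifies.
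3. Let $u_j$ be the map of Theorem 4.1 for $k_j$, chosen as a function of the pooled multiset alone. Set
$$\hat\Delta_j(s)=\frac1N\sum_{i=1}^N\big[u_j(s)(\tilde x_i)-u_j(s)(x_i)\big].$$
4. Let $I_j(s)$ be the closed interval with center $\hat\Delta_j(s)$ and radius $C_*2^j\sqrt{\ell/N}$. Take the least $\hat\jmath$ for which $\bigcap_{j\ge\hat\jmath}I_j(s)$ is nonempty, and let $\hat\Delta(s)$ be its midpoint.
5. Solve (3).

Step 4 is well defined because $I_j(s)\supseteq[-1,1]$ for large $j$. The proxies serve only to compare scores, and the output belongs to the original class.

## 4 Smoothing an Arbitrary Score Class

For $U\subset\mathbb R^M$, write $W(U)=\mathbb E\sup_{u\in U}\langle\eta,u\rangle$.

**Theorem 4.1.** *Let $S$ be any class of $[0,1]$-valued functions, let $z_1,\dots,z_M\in\mathcal X$, and let $k\ge1$. Each $s\in S$ can be assigned a $[0,1]$-valued function $u(s)$ on these points so that*
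$$\max_i|u(s)(z_i)-s(z_i)|\le CR_k\quad\text{for all }s,\qquad W(u(S))\le C\sqrt{Mk}\,R_k.$$

Thus, after a uniform perturbation of size $O(R_k)$, the complexity decays at the parametric rate beyond sample size $k$.

The proof, in Appendix A, has two parts. We first find a net of $e^{O(k)}$ scores that approximates $S$ in $L_{16}$ and has the required width. We then correct the large residuals one level set at a time. Each level set has to be reproduced only outside a margin, which makes it a partial concept. The main step, Lemma A.5, fills in partial concepts at the parametric rate on any given sample. This is possible even though their binary completions may all have unbounded VC dimension (Alon et al., 2021).

## 5 Lower Bounds

In this section all ID examples have the same label and $\tau=1$, so the classification constraint is vacuous.

### 5.1 The WOODS Program

**Setup.** Let $K$ be a compact convex set of diameter at most $1$ in a normed space, and let $\nu$ be a probability measure on $K$. Add a point $\circ$ at distance $10$ from every point of $K$. Let $G_L$ consist of the $L$-Lipschitz functions $g:K\cup\{\circ\}\to[-5,5]$, with scores $\sigma\circ g$. Take
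$$\alpha=0.05,\qquad P_{\rm in}=0.025\,\delta_\circ+0.975\,\nu,\qquad P_{\rm out}=\delta_\circ.$$
In $G_1$, set $g(\circ)=5$ and choose a constant value on $K$ that makes the false alarm rate $\alpha$. This shows that $\mathtt{opt}=\sigma(-5)<0.01$ and that Assumption 2.1 holds.

**Theorem 5.1.** *Suppose that any $N$ closed balls of radius $r$ cover $\nu$-measure at most $1/8$, where $r\ge C(\pi+N^{-1/2})$. With probability at least $0.9$, the following holds for all $L\in[0,1]$ and $\alpha'\le0.06$ simultaneously. Every solution of the WOODS program over $G_L$ at level $\alpha'$ has miss rate at least $0.8$.*

The program gains more from fitting sampling noise on $K$ than from flagging $\circ$, so it spends its false alarm budget on $K$. The proof is in Appendix C.

**Two Instances.** Use the sup norm and the uniform product measure. For $K=[0,1]^d$, take $r=N^{-1/d}/4$. For the Hilbert cube $K=\prod_{i\ge1}[0,1/i]$, take $r=1/(4D)$ with $D=\lceil\log_2N\rceil+3$, so that each ball has measure at most $2^{-D}$.

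In both cases $G_1$ is totally bounded, so $R_k\to0$. By Theorem 3.1, Algorithm 1 has miss rate at most $0.02$ and false alarm rate at most $0.06$, with probability $0.9$, once $\pi^2N$ exceeds a constant $A_K$.

| Domain | WOODS fails for | Algorithm 1 succeeds for |
|---|---|---|
| $[0,1]^d$, $d\ge3$ | $C\le N\le(c/\pi)^d$ | $N\ge A_K\pi^{-2}$ |
| Hilbert cube | $C\le N\le2^{c/\pi}$ | $N\ge A_K\pi^{-2}$ |

### 5.2 All Learners with Outputs in the Class

A lower bound for every class needs some normalization, since the false alarm constraint may leave a class with no feasible member. Let $S^+$ extend $S$ by one input $\circ$, whose score can be chosen freely in $(0,1)$. Call $S$ *nondegenerate* if $R_1(S)\ge1/4$. This holds whenever two scores differ by $1/2$ somewhere. In that case Lemma A.1 gives $R_k(S)\ge1/(8\sqrt k)$, and hence
$$R_k(S)\le R_k(S^+)\le R_k(S)+k^{-1/2}\le9R_k(S).$$

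**Theorem 5.2.** *Let $S$ be nondegenerate, $\alpha\in(0,1/2]$, $\pi\in(0,1]$ and $n,m\ge1$. Consider any randomized learner with output $\hat s\in S^+$, which may know $\pi$. There are $P_{\rm in},P_{\rm out}$ satisfying Assumption 2.1 for $S^+$ such that, with probability at least $c$,*
$$(1-P_{\rm out}\hat s-\mathtt{opt})_++(P_{\rm in}\hat s-\alpha)_+\ \ge\ c\,\alpha R_{k_*}(S).$$

For fixed $\alpha$ and fixed small $\delta$, this matches Theorem 3.1 on $S^+$ up to a constant that does not depend on the class. In particular, enlarging only the larger sample cannot improve the minimax rate. The proof is in Appendix D.

## 6 Related Work

**Learning from Wild Data.** The closest results are those of Katz-Samuels et al. (2022) and Blanchard et al. (2010). Marandon et al. (2024) use VC bounds for novelty detection with false discovery rate control. Du et al. (2024) analyze gradient-based filtering of wild data for parametric models. Mansouri and Ben-David (2025) give upper and lower bounds for positive-unlabeled learning over VC classes. When $R_k\asymp k^{-1/2}$, the quantities $\pi^{-1}R_N$ and $R_{\pi^2N}$ have the same order, so these analyses do not distinguish them. The Rademacher bound of Natarajan et al. (2013) for label noise also divides by the signal strength.

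**Empirical Risk Minimization.** Birgé and Massart (1993) showed that minimum contrast estimators can be suboptimal over large classes. Theorem 5.1 exhibits a related effect in the mixing proportion, at a fixed target error. Theorem 5.2 uses the classical random-sign prior.

**Decompositions of Function Classes.** The Bernoulli theorem (Bednorz and Latała, 2014) and its empirical process versions (Talagrand, 2021) split a class into a part controlled by chaining and a remainder that is small in $L_1$. Theorem 4.1 starts from worst-case complexity and obtains a remainder that is small in $L_\infty$. Rudelson and Vershynin (2006) bound sup-norm entropy, with logarithmic factors in the number of points.

Our proof borrows several ideas. Lemma A.1(b) is a version of the standard multiplier inequality. Lemma A.2 is the disambiguation argument of Alon et al. (2021). Lemma A.3 is a variant of the $L_p$ entropy theorem of Rudelson and Vershynin and uses their doubling of $p$. Lemma A.5 iterates a Poisson form of the pinning argument (Montanari, 2008; Raghavendra and Tan, 2012).

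## 7 Conclusion

The WOODS program can require exponentially many samples in $1/\pi$ where quadratically many suffice. Under an active false alarm constraint, uniform smoothing attains the worst-case complexity at $\lceil\pi^2N\rceil$ samples, and Theorem 5.2 matches this rate. Our example concerns exact solutions of the program, so it does not predict the behavior of gradient descent on a particular network. We have not addressed efficient smoothing, distribution-dependent complexities, detectors outside the class, or the sharp dependence on $\alpha$ as $\alpha\to0$.

## A Proof of Theorem 4.1

Write $B_k=kR_k$ and $B_0=0$. We may assume $R_1>0$, since otherwise $S$ is a single function.

**Lemma A.1.** *(a) $B_k$ is nondecreasing, $R_k$ is nonincreasing, and $B_j\le2\sqrt{j/k}\,B_k$ for $j\le k$.*

*(b) For independent symmetric $\xi_1,\dots,\xi_k$ and any inputs $x_i$,*
$$\mathbb E\sup_s\sum_i\xi_is(x_i)\le2B_k\int_0^\infty\Big(\frac1k\sum_i\Pr(|\xi_i|>t)\Big)^{1/2}dt.$$

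*Proof.* The monotonicity claims follow from Jensen's inequality and from averaging leave-one-out sums, respectively. Repeat each of $j$ points $r=\lfloor k/j\rfloor\ge k/(2j)$ times. The inequalities of Jensen and Khintchine give
$$B_k\ge B_j\,\mathbb E|\eta_1+\dots+\eta_r|\ge\sqrt{r/2}\,B_j.$$
For (b), write $\xi_i=\eta_i\int_0^\infty\mathbf 1\{|\xi_i|>t\}\,dt$. Apply (a) at each $t$ conditionally on the $|\xi_i|$, and then apply Jensen's inequality. ∎

A *partial concept* is a vector $\chi$ with entries in $\{0,1,*\}$. A *completion* is a vector with entries in $[0,1]$ that agrees with $\chi$ wherever $\chi\ne*$. A class *shatters* a set of coordinates if it realizes every binary pattern there. Its VC dimension is the size of the largest shattered set.

**Lemma A.2.** *Consider a class of partial concepts on $t$ coordinates with VC dimension at most $v$, where $1\le v\le t$. Some set of at most $\exp(Cv\ln^2(et/v))$ binary vectors contains a completion of every member.*

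*Proof.* Let $\mathrm{sh}(F)$ count the sets shattered by $F$, and let $F_{i,b}=\{\chi\in F:\chi_i=b\}$. A set shattered by both $F_{i,0}$ and $F_{i,1}$ remains shattered by $F$ after adding $i$. Hence $\mathrm{sh}(F)\ge\mathrm{sh}(F_{i,0})+\mathrm{sh}(F_{i,1})$.

Given $\chi$, scan the coordinates, starting with $F$ equal to the whole class. At $i$, let $b$ maximize $\mathrm{sh}(F_{i,b})$, with a fixed rule for ties. If $\chi_i=1-b$, output $1-b$, record $i$ and replace $F$ by $F_{i,1-b}$. Otherwise output $b$.

Each record at least halves $\mathrm{sh}(F)$, which stays between $1$ and $(et/v)^v$. So there are at most $r=v\log_2(et/v)$ records. They determine the output, and there are at most $(et/v)^r$ possible sets of records. ∎

Identify each score with its vector of values on $z_1,\dots,z_M$. Let $P$ be the uniform measure on $[M]$, with norms $\|\cdot\|_{L_p}$, and let $\|\cdot\|_p$ denote unnormalized norms. For $h\in\mathbb R^M$ and $a>0$, define partial concepts on $[M]\times\mathbb Z$ by
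$$\chi_s(i,l)=\begin{cases}1&s_i-h_i\ge(l+1)a,\\0&s_i-h_i\le la,\\ *&\text{otherwise.}\end{cases}\tag{4}$$
Shattering $j$ pairs would give $B_j\ge ja/2$. Thus, for $a=4R_j$, the class $\{\chi_s:s\in S\}$ has VC dimension less than $j$.

**Lemma A.3.** *Let $j$ be a power of $8$ and let $p\ge1$. Then $S$ contains an $L_p$-net of radius $16R_j$ with at most $\exp(C_1p^2j)$ elements, where $C_1$ is absolute. For $j=1$, one element suffices.*

*Proof.* The sup-diameter of $S$ is at most $2R_1$, which settles $j=1$. For $j\ge8$, put $r=16R_j$. By induction at $(j/8,2p)$ and Lemma A.1, $S$ is covered by $\exp(C_1p^2j/2)$ balls of $L_{2p}$-radius $6r$. Let $A\subset S$ be a finite subset of one ball, with center $h$, whose pairwise $L_p$-distances exceed $r$. It suffices to show $\ln|A|\le Cp^2j$ and to take $C_1=2C$.

For distinct $s,s'\in A$, the Paley–Zygmund and Markov inequalities give
$$P(|s-s'|>r/2)\ge24^{-2p},\qquad P(|s-h|>288r)\le\tfrac14\,24^{-2p}.$$
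Use (4) with $a=r/4$. At a uniformly random pair $(i,l)$ with $|l|\le1152$, the concepts $\chi_s,\chi_{s'}$ take opposite binary values with probability at least $q=e^{-Cp}$.

By a union bound, some list of $t=j+\lceil2q^{-1}\ln|A|\rceil$ pairs separates every two members of $A$ in this way. Their completions on this list are distinct. By Lemma A.2, $y=j^{-1}\ln|A|$ satisfies $y\le C(p+\ln(2+y))^2$, so $y\le Cp^2$. ∎

**Lemma A.4.** *Let $k=8^J$, and let $H$ be the net of Lemma A.3 for $j=k$ and $p=16$. Then $W(H)\le C\sqrt{Mk}\,R_k$.*

*Proof.* Let $H_j$ be the net for $8^j$ and $p=16$, so that $|H_0|=1$ and $H_J=H$. For $h\in H$, let $A_j(h)$ list its nearest points in $H_0,\dots,H_j$. This list has at most $\exp(C8^j)$ possible values.

Put $\rho_j=8^{(J-j)/2}$ and $b_j=R_k\rho_j^{3/2}$. Draw indices $i_1,\dots,i_k$ independently from $P$, with empirical measure $P_k$, and set
$$D_j=\max_{f\in H-H}(P-P_k)\min(f^2,b_j^2)\ge0.$$
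Symmetrization and contraction give $\mathbb ED_j\le8b_jR_k$.

For $h\ne h'$, let $j<J$ be the last index with $A_j(h)=A_j(h')$. Then $f=h-h'$ satisfies $\|f\|_{L_3}\le32R_{8^j}\le64\rho_jR_k$. Since $f^2\le\min(f^2,b_j^2)+|f|^3/b_j$,
$$Pf^2\le P_kf^2+d_j^2,\qquad\text{where }d_j^2=D_j+64^3R_k^2\rho_j^{3/2}.\tag{5}$$
Note that $\mathbb Ed_j\le CR_k\rho_j^{3/4}$. Using independent standard Gaussians, define
$$X_h=\frac1{\sqrt M}\sum_{i\le M}g_ih_i,\qquad Y_h=\frac1{\sqrt k}\sum_{r\le k}g'_rh_{i_r}+\sum_{j<J}d_j\,g''_{A_{j+1}(h)}.$$
Conditionally on the indices, (5) shows that the increments of $Y$ dominate those of $X$ in $L_2$. The Sudakov–Fernique inequality and Lemma A.1(b) give
$$\mathbb E\max_hX_h\le C\sqrt kR_k+C\sum_{j<J}8^{j/2}R_k\rho_j^{3/4}\le C\sqrt kR_k\Big(1+\sum_{j<J}\rho_j^{-1/4}\Big).$$
The last sum is bounded, and $W(H)\le2\sqrt M\,\mathbb E\max_hX_h$. ∎

**Lemma A.5.** *Let $F\subset\{0,1,*\}^M$ have VC dimension at most $v$, where $v\ge1$. Suppose each member has at most $\beta M$ entries different from $0$, where $0<\beta\le1$. Then there are completions $u(\chi)$ with $W(u(F))\le C\beta^{1/8}\sqrt{Mv}$.*

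*Proof.* **Duality.** Let $K_\chi$ be the set of vectors within sup-distance $1/3$ of a completion of $\chi$. It suffices to find $u(\chi)\in K_\chi$ with the stated width. Indeed, applying $y\mapsto\min(1,(3y-1)_+)$ coordinatewise then gives completions, and by contraction it at most triples the width.

For a nonnegative measure $\nu$ on $\Omega=[M]\times\{+,-\}$, define
$$\chi[\nu]=\sum_{\chi_i=1}\nu(i,+)-\sum_{\chi_i\ne0}\nu(i,-),\qquad V(\nu)=\max_{\chi\in F}\chi[\nu].$$
The function $V$ is subadditive, and adding a unit point mass changes it by at most $1$. For $w\in\mathbb R^M$, let $w^\sharp$ have masses $(\pm w_i)_+$ at $(i,\pm)$. By the minimax theorem, the least achievable width equals
$$\max\ \mathbb E\min_{u\in K_\chi}\langle w,u\rangle=\max\ \mathbb E\big[\chi[w^\sharp]-\|w\|_1/3\big],\qquad w=\mathbb E[\eta\mid\chi],$$
where the maximum is over randomized choices of $\chi$ given $\eta$.

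Fix a maximizer and put $\lambda=\mathbb E\|w\|_1$. The value is at most $\lambda$. We may assume it is positive, so that $\mathbb E\chi[w^\sharp]\ge\lambda/3>0$. With $x=Mv/\lambda^2$, it remains to prove $x\ge c\beta^{-1/4}$.

**A potential.** Let $\zeta$ put mass $1/(6\beta M)$ on each $(i,-)$. Write $\mathrm{Poi}(\nu)$ for a Poisson counting measure with mean $\nu$. For a random measure $\nu$, define
$$\Phi_t(\nu)=t^{-1}\,\mathbb E\,V\big(\mathrm{Poi}(t(\nu+\zeta))\big),$$
where the expectation also averages over $\nu$. Subadditivity gives $\Phi_{2t}\le\Phi_t$. Evaluating the maximum in $V$ at the chosen $\chi$ gives, for every $t$,
$$\Phi_t(w^\sharp/\lambda)\ge\tfrac13-\tfrac16=\tfrac16.\tag{6}$$

**Cancellation.** Call $\gamma$ *balanced* if $\gamma(i,+)=\gamma(i,-)$ for every $i$. Given the $r$ locations in $[M]$ of a Poisson sample from a balanced measure, its signs are independent and uniform. On this sample, $\chi[\cdot]$ is at most the signed sum of any completion of $\chi$.

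By Lemma A.2 and the maximal inequality for finite classes, the conditional mean of $V$ is at most $C\sqrt{rv}\ln(er/v)$ when $r\ge v$. It is always at most $r$. In either case it is at most $Cr^{2/3}v^{1/3}$. So for a random balanced $\gamma$ of expected mass at most $2$,
$$t^{-1}\mathbb EV(\mathrm{Poi}(t\gamma))\le C(v/t)^{1/3}.\tag{7}$$

**Pinning.** Call a bounded random vector $w'$ *admissible* if $\mathbb E[\eta\mid w']=w'$ and $\mathbb E\|w'\|_1\le\lambda$. Put $Q(w')=M\lambda^{-2}\mathbb E\|w'\|_2^2$ and $t_j=v2^j$. We claim that if $w'$ is admissible and $Q(w')\le16^j$ with $j\ge1$, then some admissible $w''$ satisfies
$$Q(w'')\le Cx8^j,\qquad\Phi_{t_j}(w'^\sharp/\lambda)\le\Phi_{t_j}(w''^\sharp/\lambda)+C2^{-j/3}.\tag{8}$$

Write $t=t_j$ and $\mu=w'^\sharp/\lambda$. Given $(\eta,w')$, run a Poisson process on $\Omega$ at rate $\mu$ during the time interval $[0,2^jt]$. Let $\mathcal F_q$ be its history up to time $q$, and let $\mu_q=\mathbb E[\mu\mid\mathcal F_q]$. Put $\Lambda=\mathbb E\sum_z\mu(z)\ln(\mu(z)/\mu_0(z))$.

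The function $r\mapsto\mathbb E[\mu(z)\ln(\mu(z)/r)-\mu(z)+r]$ is minimized at $r=\mu_0(z)$. Compare with $r=1/(2M)$, and apply Jensen's inequality using $\mathbb E\mu(\Omega)\le1$. This gives
$$\Lambda\le1+\mathbb E\sum_z\mu(z)\ln(1+2M\mu(z))\le1+\ln(1+2Q(w'))\le Cj.$$

The function $e(q)=\mathbb E\sum_z\mu_q(z)\ln(\mu_q(z)/\mu_0(z))$ is nondecreasing and takes values in $[0,\Lambda]$. Hence it increases by at most $2^{-j}\Lambda$ on some deterministic interval $[b,b+t]$. By the martingale property, $e(q)-e(b)=\mathbb E\sum_z\mu_q(z)\ln(\mu_q(z)/\mu_b(z))$ for $q\ge b$.

On the product of the probability space with $\Omega$, the measures $\mu_q$ and $\mu_b$ have equal mass, which is at most $1$. Pinsker's inequality therefore gives
$$\mathbb E\|\mu_q-\mu_b\|_1\le\sqrt{2^{1-j}\Lambda}\le C2^{-j/3}\qquad(b\le q\le b+t).$$

Let $\Pi_q$ consist of the arrivals during $(b,q]$ together with a fresh draw of $\mathrm{Poi}((b+t-q)\mu_b+t\zeta)$. Given $\mu$ and $\mathcal F_b$, it is Poisson with mean $(q-b)\mu+(b+t-q)\mu_b+t\zeta$. Differentiating the Poisson expectation yields
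$$\frac d{dq}\mathbb EV(\Pi_q)=\mathbb E\sum_z(\mu(z)-\mu_b(z))\big[V(\Pi_q+\delta_z)-V(\Pi_q)\big].$$
Given $\mathcal F_q$, the measure $\Pi_q$ is independent of $\mu$. We may thus replace $\mu$ by $\mu_q$ on the right. Integrating over $q$ gives $\Phi_t(\mu)\le\Phi_t(\mu_b)+C2^{-j/3}$.

Set $w''=\mathbb E[\eta\mid\mathcal F_b]=\mathbb E[w'\mid\mathcal F_b]$, which is admissible. The difference $\mu_b-w''^\sharp/\lambda$ is a nonnegative balanced measure. Subadditivity and (7) now give the second part of (8).

For the first part, independence of the $\eta_i$ and Pinsker's inequality give $\mathbb E\|w''\|_2^2\le2I(\eta;\mathcal F_b)$, where $I$ is mutual information. Comparing with a Poisson process of rate $\mu_0$ gives
$$I(\eta;\mathcal F_b)\le I(\mu;\mathcal F_b)\le b\Lambda\le Cvj4^j.$$
Since $j\le 2^j$, this proves (8).

**Iteration.** Let $J$ be least with $2^J\ge C_0\max(1,x)$, for a large absolute constant $C_0$. For $j\ge J$, the bound $Cx8^j$ in (8) is at most $16^{j-1}$. Start from $w$ and any $j\ge J$ with $Q(w)\le16^j$. Apply (8) at $j,j-1,\dots,J$, using $\Phi_{2t}\le\Phi_t$ between steps. By (6), we reach $\mu=w_*^\sharp/\lambda$ with
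$$Q(w_*)\le Cx8^J,\qquad\Phi_{t_J}(\mu)\ge\tfrac16-C2^{-J/3}.$$

Remove from $\mu+\zeta$ the balanced measure with masses $\min(\mu(i,+),\zeta(i,-))$. Since $(y-z)_+\le y^2/(4z)$, the expected mass remaining on $[M]\times\{+\}$ is at most $\frac32\beta Q(w_*)$. The function $V$ never exceeds the mass on that set, so (7) gives
$$\Phi_{t_J}(\mu)\le C2^{-J/3}+\tfrac32\beta Q(w_*).$$
For large $C_0$, these bounds imply $\beta x\max(1,x)^3\ge c$. As $\beta\le1$, it follows that $x\ge c\beta^{-1/4}$. ∎

**Proof of Theorem 4.1.** By Lemma A.1, we may round $k$ down to a power of $8$. Take $H$ from Lemma A.4 and put $a=4R_k$. Partition $S$ into sets $S_h$, $h\in H$, with $\|s-h\|_{L_{16}}\le4a$ on $S_h$.

Fix $h$ and $l\ge1$. The concepts $\chi_s(\cdot,l)$ from (4), for $s\in S_h$, satisfy Lemma A.5 with $v=k$ and $\beta_l=\min(1,(4/l)^{16})$. Let $u_l^+(s)$ be their completions. Define $u_l^-(s)$ in the same way from $h-s$, and set
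$$u(s)=h+a\sum_{l\ge1}\big(u_l^+(s)-u_l^-(s)\big).$$
Each coordinate of $u(s)$ lies between those of $h$ and $s$, and is within $2a$ of the latter.

The function $Z_h(\eta)=\sup_{s\in S_h}\langle\eta,u(s)-h\rangle$ satisfies
$$\mathbb EZ_h\le Ca\sqrt{Mk}\sum_l\beta_l^{1/8}\le Ca\sqrt{Mk}.$$
It is convex and $4a\sqrt M$-Lipschitz. By Talagrand's concentration inequality for convex Lipschitz functions, it is subgaussian about its mean at scale $Ca\sqrt M$. Since $\ln|H|\le Ck$, we get $\mathbb E\max_hZ_h\le Ca\sqrt{Mk}$. Adding $W(H)$ proves the width bound.

Finally, average $u(s)$ over permutations of coordinates that represent the same input. This makes it a function of the input, and convexity preserves both bounds. ∎

## B Proof of Theorem 3.1

**Lemma B.1.** *With probability at least $1-\delta/3$, we have $\Delta(s)\in I_j(s)$ for all $s\in S$ and all $j$ with $k_j\ge\pi^2N$.*

*Proof.* Fix such a $j$, and write $k=k_j$, $u=u_j(s)$ and $y=4^j\ell$. Both $\pi N$ and $k$ are at most $\sqrt{Nk}$. Let $T\subset[N]$ index the wild points drawn from $P_{\rm out}$. Then $N(\hat\Delta_j(s)-\Delta(s))=E_1+E_2+E_3$, where
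$$\begin{aligned}E_1&=\sum_{i\notin T}[u(\tilde x_i)-u(x_i)],\\E_2&=\sum_{i\in T}[(u-s)(\tilde x_i)-(u-s)(x_i)],\\E_3&=\sum_{i\le N}\big[\mathbf 1\{i\in T\}(s(\tilde x_i)-s(x_i))-\Delta(s)\big].\end{aligned}$$

Condition on $T$, on the ordered pairs $(x_i,\tilde x_i)$ for $i\in T$, and on the unordered pairs for $i\notin T$. This fixes the map $u_j$. The orientations of the remaining pairs are independent and uniform. Hence each of $\sup_s(\pm E_1)$ has conditional mean at most $2W(u_j(S))\le C\sqrt{Nk}R_k$.

The summands of $E_3$ are i.i.d. and centered. By symmetrization and Lemma A.1,
$$\mathbb E\sup_s(\pm E_3)\le4\,\mathbb EB_{|T|}\le4(\pi N+k)R_k\le8\sqrt{Nk}R_k.$$
By the bounded differences inequality, each of these four suprema exceeds the bound on its mean by $\sqrt{2Ny}$ with probability at most $e^{-y}$.

The sup-norm bound of Theorem 4.1 gives $|E_2|\le2|T|\min(1,CR_k)$. Also, $|T|\le\pi N+\sqrt{Ny}$ except with probability $e^{-y}$. Therefore, except with probability $5e^{-y}$,
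$$\sup_s|\hat\Delta_j(s)-\Delta(s)|\le\frac{C(\sqrt kR_k+\sqrt y)}{\sqrt N}\le C_*2^j\sqrt{\ell/N}.$$
This fixes $C_*$. To finish, note that $\sum_{j\ge1}5e^{-4^j\ell}\le\delta/3$. ∎

**Proof of Theorem 3.1.** By symmetrization and bounded differences, with probability at least $1-2\delta/3$,
$$\sup_s|\hat P_{\rm in}s-P_{\rm in}s|\le2\epsilon_n,\qquad\sup_\theta|\hat{\mathcal L}(\theta)-\mathcal L(\theta)|\le2\epsilon_n^{\rm cls}.$$
Assume this event and that of Lemma B.1. Every $\theta$ with $P_{\rm in}s_\theta=\alpha$ and $\mathcal L(\theta)\le\tau$ is then feasible for (3), and claims 2 and 3 hold. If $\pi^2N<1$, claim 1 is trivial because $\epsilon_1\ge1$. So assume $\pi^2N\ge1$, which gives $k_*\le2\pi^2N$.

Let $j_*\ge1$ be least with $2^{j_*}\sqrt\ell\ge\sqrt{k_*}\epsilon_{k_*}$. Then $2^{j_*}\sqrt\ell\le2\sqrt{k_*}\epsilon_{k_*}$, and $k_j\ge k_*$ for every $j\ge j_*$. Lemma B.1 implies $\hat\jmath\le j_*$. Thus $I_{j_*}(s)$ contains both $\Delta(s)$ and $\hat\Delta(s)$, and
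$$\sup_s|\hat\Delta(s)-\Delta(s)|\le C\sqrt{k_*/N}\,\epsilon_{k_*}\le C\pi\epsilon_{k_*}.$$
For any $\theta$ as above, (2) and the near-optimality of $\hat\theta$ give
$$P_{\rm out}s_{\hat\theta}\ge\alpha-4\epsilon_n+\frac{\Delta(s_\theta)}\pi-C\epsilon_{k_*}-\frac1{\pi N}\ge P_{\rm out}s_\theta-C\epsilon_{k_*}.$$
Take the supremum over these $\theta$ and use Assumption 2.1. ∎

## C Proof of Theorem 5.1

The covering condition forces $r\le1$. By taking the constant in the theorem large, we may therefore assume that $\pi$ is small and $N$ is large. Let $\hat p$ and $\hat q$ be the fractions of the ID and wild samples at $\circ$. By Chebyshev's inequality, with probability at least $0.95$,
$$0.02\le\hat p\le0.03,\qquad|\hat q-\hat p|\le\pi+C'N^{-1/2},$$
where $C'$ is absolute.

**An improving direction.** Let $D(x)$ be the distance from $x\in K$ to the points of the smaller sample that lie in $K$. When $n=m$, use the ID sample. On $K$, put $\phi=20+D$ if $n\le m$, and $\phi=21-D$ otherwise. Put $\phi(\circ)=0$.

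Given the smaller sample, each point of the other sample independently lands in $K$ with $D>r$ with probability at least $0.7$. With probability at least $0.95$, at least half of them do. On these events,
$$\hat P_{\rm wild}\phi-\hat P_{\rm in}\phi\ge r/2-21|\hat q-\hat p|.$$
The function $\psi=\phi-(\hat P_{\rm in}\phi/\hat p)\mathbf 1_{\{\circ\}}$ then satisfies
$$\hat P_{\rm in}\psi=0,\qquad\hat P_{\rm wild}\psi\ge r/2-1071|\hat q-\hat p|>0.\tag{9}$$

**Feasibility.** Let $s=\sigma\circ g$ be a solution, and suppose $s(\circ)>0.2$, so that $g(\circ)>-1.4$. The constraint forces $s(x)\le0.06/0.97$ at some $x\in K$, where $g(x)\le-2.7$. Consequently $L\ge0.1$. Also $g\le-1.7$, and hence $s<0.16$, throughout $K$.

Consider $s_t=s+t\psi$ for small $t>0$. Along a unit-speed segment in $K$, almost everywhere,
$$|s_t'|\le Ls(1-s)+t\le Ls_t(1-s_t).$$
The second inequality holds because $y(1-y)$ has slope at least $1/2$ on $[0,1/4]$ and $L\phi\ge2$. So $\sigma^{-1}\circ s_t$ is $L$-Lipschitz on $K$.

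The perturbation raises the score on $K$ and lowers it at $\circ$. For small $t$, the score remains largest at $\circ$. The range constraint and the Lipschitz constraints involving $\circ$ are therefore preserved. By (9), $s_t$ is feasible and has a strictly larger objective, which is a contradiction. Hence $P_{\rm out}s=s(\circ)\le0.2$. ∎

## D Proof of Theorem 5.2

Write $k=k_*$, and let $R_k$ and $B_k$ refer to $S$. Nondegeneracy gives $\sqrt k\le8B_k$. Choose $z_1,\dots,z_k$ with $\mathbb E\sup_{s\in S}\sum_i\eta_is(z_i)\ge B_k/2$. Put $a=c_0\alpha$ for a small absolute constant $c_0$.

**The distributions.** Draw $\omega$ uniformly from $\{\pm1\}^k$. For $|b|\le1/2$, define
$$P_b=(1-a)\delta_\circ+\frac ak\sum_{i=1}^k\Big[\frac{1+b\omega_i}2\delta_{z_i}+\frac{1-b\omega_i}2\delta_\circ\Big].$$
Then $P_bs=P_0s+bZ(s)$, where $Z(s)=\frac a{2k}\sum_i\omega_i(s(z_i)-s(\circ))$.

If $m\le n$, take $(P_{\rm in},P_{\rm out})=(P_0,P_{1/2})$. Otherwise take $(P_{-\pi/2},P_{(1-\pi)/2})$. In both cases one sample has size $N$ and law $P_{\pm\pi/2}$. The other has law $P_0$ and is independent of $\omega$.

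Every $s\in S$ has an extension with $P_{\rm in}s=\alpha$, and this extension satisfies $|s(\circ)-\alpha|\le2a$. Raising $s(\circ)$ lowers the miss rate, so Assumption 2.1 holds. Let $Z^*=\sup\{Z(s):s\in S^+,\ P_{\rm in}s=\alpha\}$. Since $P_{\rm out}s-P_{\rm in}s=Z(s)/2$, the quantity in the theorem is at least $Y/2$, where $Y=Z^*-Z(\hat s)$. Moreover,
$$\mathbb EZ^*\ge\frac a{2k}\Big(\frac{B_k}2-2a\sqrt k\Big)\ge\Big(\frac14-8a\Big)aR_k.$$

**The learner's gain.** Reveal which summand $i$, if any, produced each observation. Let $\xi_i$ be the posterior mean of $\omega_i$. Given the revealed indices, the $\xi_i$ are independent and symmetric.

Suppose summand $i$ produced $N_i$ observations of the informative sample. Each has KL divergence at most $\pi^2$ between its laws under $\omega_i=1$ and $\omega_i=-1$. The conditional mean of $|\xi_i|$ is the total variation distance between the two product laws. Since $\mathbb EN_i=aN/k$, Pinsker's inequality gives
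$$\mathbb E|\xi_i|\le\pi\sqrt{\mathbb EN_i}\le\sqrt a.$$
Apply Lemma A.1(b) conditionally on the indices, followed by Jensen's inequality and $|\xi_i|\le1$. We obtain
$$\mathbb EZ(\hat s)\le\frac a{2k}\Big(\mathbb E\sup_{s\in S}\sum_i\xi_is(z_i)+\mathbb E\Big|\sum_i\xi_i\Big|\Big)\le\frac{a^{5/4}}{2k}(2B_k+\sqrt k)\le5a^{5/4}R_k.$$
For small $c_0$, it follows that $\mathbb EY\ge aR_k/8$.

**From expectation to probability.** We have $|Y|\le\sup_{S^+}Z-\inf_{S^+}Z$. The right side has mean at most $CaR_k$ and changes by at most $2a/k$ when one sign is flipped. The Efron–Stein inequality gives
$$\mathbb EY^2\le C(aR_k)^2+Ca^2/k\le C(aR_k)^2.$$
By the Cauchy–Schwarz inequality,
$$\Pr(Y\ge aR_k/16)\ge\frac{(\mathbb EY)^2}{4\,\mathbb EY^2}\ge c.$$
Some fixed $\omega$ achieves at least this probability, which proves the theorem. ∎
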